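\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cB}{{\mathcal B}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{remarks}[theorem]{Remarks}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Nonlocal inputs on an infinite time horizon]{A Hautus--Muckenhoupt criterion for infinite horizon quadratic control with scalar memory of the inputs}
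\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the linear quadratic problem on $(0,\infty)$ for evolution equations in Hilbert spaces whose input passes through a scalar causal convolution with bounded symbol $m$. The whole past of the input is part of the state. The generator $A$ is arbitrary, the control operator is admissible, and the observation is bounded and detectable. Let $\rho(z)$ be the surjectivity modulus of $z-A$, truncated at $1$. We prove that every state has a finite cost if and only if the same is true without memory and the function $|m|^2+\rho^2$ satisfies both a Hautus-type inequality in the right half-plane and Muckenhoupt's $A_2$ condition on the imaginary axis. Neither of these two conditions implies the other. For bounded control operators and inputs $u+k*u$ with $k$ square integrable, the criterion is also equivalent to the existence of a bounded non-negative solution of an algebraic Riccati equation. Exactly one such solution has fading memory, and it provides the optimal feedback.
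\end{abstract}

\maketitle

\section{Introduction}
This article answers the following question: for which systems with memory of the inputs, such as
\begin{equation}\label{e:model}
w'=Aw+Bu+\int_{-\infty}^t k(t-\sigma)Bu(\sigma)\,d\sigma\,,\qquad t>0\,,
\end{equation}
with a scalar integrable kernel $k$, can the linear quadratic (LQ) problem be solved on an \emph{infinite} time horizon, from every state?

On a finite horizon, Acquistapace and Bucci \cite{AB} treat the past of the control as a component of the state and obtain the optimal synthesis through three coupled quadratic equations, for bounded $B$. Parabolic boundary control is covered in \cite{AB-par}. Memory of the state variable had been studied in \cite{Pan,AB-state}, and general Volterra equations in \cite{PY}. In these works the optimal cost is automatically finite. On the half-line finiteness of the cost is the main issue, and the general Riccati theories \cite{FLT,Mik,OS} take it as a hypothesis.

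The problem is classical when the memory has bounded length; see \cite{Ich,VK} for the Riccati equations. For ordinary differential equations with such delays, stabilizability amounts to a rank condition \cite{Olb}. In the case of \eqref{e:model} it says that $(A,B)$ is stabilizable and that the symbol $m=1+\hat k$ does not vanish at the eigenvalues of $A$ in the closed right half-plane. Recent work in this direction concerns compact semigroups with a delay in the state \cite{MWY} and, by way of a corona problem, integral difference equations \cite{BAB}. We know of no necessary and sufficient condition for memory of unbounded length and a general semigroup.

We prove such a condition, and it is not the expected one. The symbol may vanish on the spectrum: an isolated zero on the imaginary axis is tolerated precisely when its order is less than $1/2$. The LQ problem can then be solvable although exponential stabilization is impossible. In general the answer involves a pointwise inequality of Hautus type and a second, independent, nonlocal requirement. This is Muckenhoupt's $A_2$ condition for one scalar weight built from $m$ and $A$. Its presence is related to the Helson--Szeg\H{o} theorem on the angle between past and future \cite{HS,HMW}: future inputs must compensate for past ones at a comparable cost.

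The argument has four main steps:
\begin{itemize}
\item approximate eigenvectors of $A^*$ reduce the system to scalar problems, which yield the Hautus-type inequality and a truncated $A_2$ estimate at each scale;
\item a stopping time argument removes the truncation;
\item conversely, the Hautus-type inequality controls the curvature of a family of kernels, so that a theorem of Treil and Wick \cite{TW} provides an analytic right inverse with a sharp pointwise bound;
\item the $A_2$ condition shows that every history lies in the domain of this inverse, which is unbounded in general.
\end{itemize}
The corona theorem fails for general operator-valued functions \cite{Tre}, so the third step has to use the particular structure of the problem.

\subsection{The problem setup}
Let $\CC_+=\{\re z>0\}$ and $\hat f(z)=\int e^{-zt}f(t)\,dt$. Functions given on a half-line are extended by zero. The Hardy spaces of $\CC_+$ are denoted by $\cH^2$ and $\cH^\infty$.

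\begin{assumptions}[\bf Basic Assumptions]\label{a:basic}
Let $H$, $U$ be separable complex Hilbert spaces.
\begin{itemize}
\item $A$ generates a strongly continuous semigroup $e^{tA}$ on $H$.
\item $B\in\cL(U,\cD(A^*)')$ is admissible: $\int_0^1\|B^*e^{tA^*}y\|^2dt\le c\|y\|^2$ for $y\in\cD(A^*)$.
\item $m$ is a scalar function in $\cH^\infty$.
\item $C\in\cL(H)$, and $A-LC$ is exponentially stable for some $L\in\cL(H)$.
\end{itemize}
\end{assumptions}

Let $\cM$ be the Fourier multiplier with symbol $m(i\omega)$. It is bounded on $L^2$ and causal. The state space is
\[
Y=H\times L^2(-\infty,0;U)\,.
\]
For $X_0=(w_0,\eta)\in Y$ and $u\in L^2_{\rm loc}([0,\infty);U)$, let $w\in C([0,\infty),H)$ be the mild solution of
\begin{equation}\label{e:system}
w'=Aw+B\,\cM(\eta+u)\,,\quad t>0\,,\qquad w(0)=w_0\,.
\end{equation}
The state at time $t$ is $X(t)=(w(t),\eta_t)$, where $\eta_t(p)=(\eta+u)(t+p)$ for $p<0$. Equation \eqref{e:model} corresponds to $m=1+\hat k$. Point delays, boundary control of hyperbolic equations and the choice $C=I$ are also covered.

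For $0<T\le\infty$ set
\[
J_T(u,X_0)=\int_0^T\big(\|Cw(t)\|^2+\|u(t)\|^2\big)\,dt\,.
\]
For finite $T$ we have $\min_uJ_T(u,X_0)=(P_TX_0,X_0)$ with $0\le P_T\in\cL(Y)$. Up to a translation in time, the operator $P(s)$ of \cite{AB} is the compression of $P_{T-s}$ to $H\times L^2(-s,0;U)$.

\begin{problem}[\bf The infinite horizon problem]
Decide whether every $X_0\in Y$ has a finite cost, that is, $J_\infty(u,X_0)<\infty$ for some $u$. If so, find the minimizer in closed-loop form.
\end{problem}

As in \cite{WR}, the memoryless pair $(A,B)$ is called \emph{optimizable} if for each $w_0\in H$ there is $v\in L^2(0,\infty;U)$ such that the solution of $w'=Aw+Bv$, $w(0)=w_0$, is square integrable. For bounded $B$ this is ordinary exponential stabilizability.

\subsection{Main results}
Define
\begin{gather*}
\rho(z)=\min\big\{1,\ \inf\{\|(\bar z-A^*)y\|:\ y\in\cD(A^*),\ \|y\|=1\}\big\}\,,\\
W(z)=|m(z)|^2+\rho(z)^2 .
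\end{gather*}
The function $\rho$ is $1$-Lipschitz and vanishes exactly where $z-A$ is not onto. On the resolvent set it equals $\min\{1,\|(z-A)^{-1}\|^{-1}\}$. The function $W$ is bounded, and is defined on $\CC_+$ and a.e.\ on $i\RR$. For a function $f$ on $i\RR$, a bounded interval $I\subset\RR$ and $z\in\CC_+$ we write
\[
\av{f}_I=\frac1{|I|}\int_If(i\omega)\,d\omega\,,\qquad
\av{f}_z=\frac1\pi\int_\RR\frac{\re z}{|i\omega-z|^2}\,f(i\omega)\,d\omega\,.
\]
Our two conditions are
\begin{gather}
\min\{1,\re z\}+\av{|m|^2}_z\le c\,W(z)\quad\text{for some $c$ and all $z\in\CC_+$}\,,\tag{H}\label{H}\\
W>0\ \text{a.e.\ on $i\RR$}\quad\text{and}\quad\sup_I\,\av{W}_I\av{W^{-1}}_I<\infty\,.\tag{M}\label{M}
\end{gather}

For the Riccati equation we assume in addition, in line with \cite{AB}, that
\begin{equation}\label{e:distributed}
B\in\cL(U,H)\,,\qquad m=1+\hat k\quad\text{with}\quad k\in L^2(0,\infty)\,.
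\end{equation}
On $\cV=\cD(A)\times H^1(-\infty,0;U)$ we then define
\[
\cG(w,\eta)=\Big(Aw+B\eta(0)+B\int_{-\infty}^0k(-p)\eta(p)\,dp\,,\ \eta'\Big).
\]
A self-adjoint $Q\in\cL(Y)$ \emph{solves the algebraic Riccati equation} if, for some $K\in\cL(Y,U)$ and all $X=(w,\eta)\in\cV$,
\begin{equation}\label{e:ARE}
2\re(QX,\cG X)+\|Cw\|^2+\|\eta(0)\|^2=\|\eta(0)+KX\|^2 .
\end{equation}
This is the Lur'e form of the equation, cf.\ \cite{OS}. The operator $K$ is determined by $Q$, see \eqref{e:gain}, and is denoted by $\cB^*Q$. Finally, let $\tau_t\eta=\eta(\cdot+t)$, which vanishes on $(-t,0)$. We say that $Q\ge0$ has \emph{fading memory} if $Q^{1/2}(0,\tau_t\eta)\to0$ as $t\to\infty$, for each $\eta$.

\begin{theorem}\label{t:main}
Let the Assumptions~\ref{a:basic} hold.
\begin{enumerate}
\item[\bf S1.] {\bf (The criterion)} The following are equivalent:
\begin{enumerate}
\item[(a)] every $X_0\in Y$ has a finite cost;
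\item[(b)] $\sup_{T<\infty}\|P_T\|<\infty$;
\item[(c)] $(A,B)$ is optimizable, and \eqref{H} and \eqref{M} hold.
\end{enumerate}

\item[\bf S2.] Under {\rm(a)--(c)}, each $X_0$ has a unique optimal pair $(w^\circ,u^\circ)$, and $w^\circ(t)\to0$. The optimal cost is $(PX_0,X_0)$, where $0\le P\in\cL(Y)$ has fading memory. As $T\to\infty$, $P_T\to P$ strongly and the minimizers of $J_T$ converge to $u^\circ$ in $L^2(0,\infty;U)$.
\end{enumerate}
Assume in addition \eqref{e:distributed}.
\begin{enumerate}
\item[\bf S3.] Conditions {\rm(a)--(c)} hold if and only if \eqref{e:ARE} has a non-negative solution. In this case $P$ is the smallest one.

\item[\bf S4.] Under {\rm(a)--(c)}, the optimal control is continuous and is the only control satisfying the closed-loop relation $u(t)=-\cB^*PX(t)$, $t\ge0$.

\item[\bf S5.] {\bf (Uniqueness)} Under {\rm(a)--(c)}, $P$ is the only non-negative solution of \eqref{e:ARE} with fading memory.
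\end{enumerate}
\end{theorem}

\begin{remarks}
(i) The principal statement is S1. Since \eqref{H} and \eqref{M} involve neither $B$ nor $C$, the location of the actuator and its memory can be tested separately. However far $A$ is from being normal, it enters these two conditions only through the scalar function $\rho$.

(ii) Both conditions hold if $\inf_{\CC_+}W>0$, which is the direct analogue of the classical rank condition. That condition is necessary for Lipschitz symbols, but not in general; see Section~\ref{s:examples}.

(iii) Operator-valued kernels and unbounded symbols are not treated. Moreover, (a) refers to all histories. We characterize finiteness of the cost for the states $(w_0,0)$ alone only for the symbols of Corollary~\ref{c:zeros}.
\end{remarks}

\subsection{An overview}
Section~\ref{s:prelim} contains standard variational facts, including (a)$\Leftrightarrow$(b). We prove (a)$\Rightarrow$(c) in Section~\ref{s:nec}. In Section~\ref{s:suf} we prove (c)$\Rightarrow$(a) and complete S2. Section~\ref{s:ARE} deals with S3--S5, and Section~\ref{s:examples} with consequences and examples. The stopping time argument is in the Appendix.

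\section{The optimal pair. Passage to the frequency domain}\label{s:prelim}
The letter $c$ denotes constants which may change from line to line. On $i\RR$ we use the norm $\|f\|^2=\frac1{2\pi}\int\|f(i\omega)\|^2d\omega$. We denote by $\Pi_+$ and $\Pi_-$ the orthogonal projections onto $\cH^2$ and onto its complement $\cH^2_-$. For Hardy spaces we refer to \cite{Gar}.

Fix $\gamma>0$ with $\|e^{tA}\|\le ce^{(\gamma-1)t}$ and set $R(z)=(z+\gamma-A)^{-1}$. The Hille--Yosida estimates and admissibility \cite[Section 4.4]{TuW} give
\begin{equation}\label{e:R}
\|R(z)\|+\|R(z)B\|\le c\,,\qquad\|R(z)^2\|\le c(1+\re z)^{-2}\,,\qquad\re z\ge0\,.
\end{equation}
Square integrable functions $w,u$ satisfy \eqref{e:system} if and only if, in $\cD(A^*)'$,
\begin{equation}\label{e:freq}
(z-A)\hat w=w_0+Bg_\eta+mB\hat u\quad\text{on }\CC_+\,,\qquad g_\eta:=\Pi_+(m\hat\eta)\,.
\end{equation}

\begin{lemma}\label{l:basic}
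{\rm(i)} If $J_\infty(u,X_0)<\infty$, then $w\in L^2(0,\infty;H)$ and $w(t)\to0$.

{\rm(ii)} If all elements of a closed subspace $Y'\subset Y$ have a finite cost, then each $X_0\in Y'$ admits a trajectory with $\|w\|_{L^2}+\|u\|_{L^2}\le c\|X_0\|$.

{\rm(iii)} Conditions {\rm(a)} and {\rm(b)} are equivalent. They imply all assertions of {\rm S2} other than the fading memory property.
\end{lemma}

\begin{proof}
{\bf 1.} The function $v=\cM(\eta+u)$ is in $L^2$. By \eqref{e:R}, so is the solution of $y'=(A-\gamma)y+Bv$, $y(0)=0$. Since
\[
(w-y)'=(A-LC)(w-y)+LCw-LCy+\gamma y\,,
\]
we get $w\in L^2$. Admissibility gives $\|w(t)\|\le c(\|w(s)\|+\|v\|_{L^2(t-1,t)})$ for $t-1\le s\le t$. Integration in $s$ shows that $w(t)\to0$.

{\bf 2.} The triples $(X_0,w,u)\in Y'\times L^2\times L^2$ satisfying \eqref{e:system} form a closed subspace which projects onto $Y'$. The open mapping theorem gives (ii).

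{\bf 3.} Assume (a). The pairs $(Cw,u)\in L^2\times L^2$ issuing from $X_0$ form a closed affine subspace. Its element of least norm is unique, and is characterized by orthogonality to all such pairs issuing from $0$. It is therefore linear in $X_0$, and bounded by (ii). This defines $P$, and $P_T\le P$ gives (b).

Conversely, assume (b). The $P_T$ increase to a strong limit $P_\infty$, and the minimizers $u_T$ are bounded in $L^2$. By weak lower semicontinuity, a weak limit point $u$ satisfies $J_S(u,X_0)\le(P_\infty X_0,X_0)$ for every $S<\infty$. Thus (a) holds and $P=P_\infty$. Finally,
\[
\|u^\circ-u_T\|^2_{L^2(0,T)}\le J_T(u^\circ,X_0)-J_T(u_T,X_0)\le((P-P_T)X_0,X_0)\to0\,.\qedhere
\]
\end{proof}

Under (a), time invariance gives Bellman's principle: for every control,
\begin{equation}\label{e:bellman}
(PX_0,X_0)\le J_t(u,X_0)+(PX(t),X(t))\,.
\end{equation}
Equality holds along the optimal trajectory, whose tail is optimal for $X^\circ(t)$.

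The next lemma is well known; cf.\ \cite{FLT,WR}.

\begin{lemma}\label{l:bezout}
Let $(A,B)$ be optimizable. There are solutions of $w_x'=Aw_x+Bv_x$, $w_x(0)=x$, linear in $x\in H$, and $\delta>0$ such that
\[
\|w_x(t)\|+\|v_x\|_{L^2(t,\infty)}\le ce^{-\delta t}\|x\|\,.
\]
The operator functions $\Theta(z)x=\hat w_x(z)$ and $\Psi(z)x=\hat v_x(z)$ are analytic and bounded on $\overline{\CC_+}$, and
\begin{equation}\label{e:bezout}
(z-A)\Theta(z)-B\Psi(z)=I\,.
\end{equation}
\end{lemma}

\begin{proof}
Take the optimal pairs for $m=1$ and $C=I$. By Bellman's principle, $x\mapsto w_x(t)$ is a $C_0$-semigroup with square integrable orbits. It is exponentially stable by Datko's theorem \cite{Dat}. Also $\|v_x\|_{L^2(t,\infty)}\le c\|w_x(t)\|$. Now take Laplace transforms.
\end{proof}

\section{Proof of statement S1: necessity of the criterion}\label{s:nec}
If the states $(w_0,0)$ have a finite cost, then $(A,B)$ is optimizable: take $v=\cM u$ and use Lemma~\ref{l:basic}(i). It remains to derive \eqref{H} and \eqref{M} from (a).

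\subsection{Reduction to scalar problems}

\begin{lemma}\label{l:scalar}
Assume {\rm(a)}. There are $\varepsilon_0\in(0,1]$ and $c_0$ with the following property. Let $\re a\ge0$ and $\rho(a)<\varepsilon\le\varepsilon_0$. For all $\xi_0\in\CC$ and scalar $\theta\in\cH^2_-$ there are scalar $\xi,d,\nu\in\cH^2$ such that
\begin{equation}\label{e:scalar}
\begin{gathered}
(z-a)\xi-\varepsilon d-m\nu=\xi_0+\Pi_+(m\theta)\,,\\
\|\xi\|^2+\|d\|^2+\|\nu\|^2\le c_0\big(|\xi_0|^2+\|\theta\|^2\big)\,.
\end{gathered}
\end{equation}
If only the states $(w_0,0)$ are assumed to have a finite cost, this holds with $\theta=0$.
\end{lemma}

\begin{proof}
Choose a unit vector $y\in\cD(A^*)$ with $\|(\bar a-A^*)y\|<\varepsilon$, and put $b=B^*y$. By \eqref{e:bezout},
\[
1=(\Theta(a)y,(\bar a-A^*)y)-(\Psi(a)y,b)\le\|\Theta\|_\infty\varepsilon+\|\Psi\|_\infty\|b\|\,.
\]
Also $b=(R(a)B)^*(\bar a+\gamma-A^*)y$. For small $\varepsilon_0$ we therefore have $c^{-1}\le\|b\|\le c$, uniformly in $a$ and $\varepsilon$.

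Apply Lemma~\ref{l:basic}(ii) to $w_0=\xi_0y$ and $\hat\eta=\theta b/\|b\|^2$. Pairing \eqref{e:freq} with $y$ gives \eqref{e:scalar}, with
\[
\xi=(\hat w,y)\,,\qquad d=\varepsilon^{-1}(\hat w,(A^*-\bar a)y)\,,\qquad\nu=(\hat u,b)\,.\qedhere
\]
\end{proof}

\subsection{The Hautus-type condition}
Let $x=\re a>0$. If $\rho(a)\ge\varepsilon_0$, then \eqref{H} is trivial at $a$, since its left side is bounded. Otherwise we evaluate \eqref{e:scalar} at $z=a$. The reproducing kernel $e_a(z)=(z+\bar a)^{-1}$ satisfies $\|e_a\|^2=1/(2x)$, so
\[
\big|\xi_0+(\theta,\Pi_-(\bar me_a))\big|^2\le\frac{c_0}{2x}\big(\varepsilon^2+|m(a)|^2\big)\big(|\xi_0|^2+\|\theta\|^2\big)\,.
\]
Since $\Pi_+(\bar me_a)=\overline{m(a)}\,e_a$, we have
\[
2x\,\|\Pi_-(\bar me_a)\|^2=\av{|m|^2}_a-|m(a)|^2 .
\]
Taking the supremum over $(\xi_0,\theta)$ of unit norm and letting $\varepsilon\downarrow\rho(a)$, we find
\[
2x+\av{|m|^2}_a-|m(a)|^2\le c_0W(a)\,.
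\]
This proves \eqref{H}.

\subsection{The Muckenhoupt condition}
On an interval $I$, the scalar problems do not detect values of $W$ below $|I|^2$. The following lemma, proved in the Appendix, shows that nothing is lost.

\begin{lemma}\label{l:stop}
Let $W\ge0$ be bounded and measurable, and set $\sigma_I=(W+|I|^2)^{-1}$. Suppose that there is $\kappa\ge1$ such that, for all intervals $J\subset I$ with $|I|\le1$,
\begin{equation}\label{e:trunc}
\int_I\sigma_I\,d\omega\le\kappa\,,\qquad\av{\sigma_I}_J\av{\sigma_I^{-1}}_J\le\kappa\,.
\end{equation}
Then \eqref{M} holds.
\end{lemma}

We verify \eqref{e:trunc}. Let $I$ have centre $\omega_0$ and length $h\le1$. Set
\[
a=i\omega_0\,,\qquad\varepsilon=\rho(a)+h\,,\qquad W_\varepsilon=|m|^2+\varepsilon^2 .
\]
On $I$ we have $\varepsilon/2\le\rho+h\le3\varepsilon/2$. Hence $W+h^2$ and $W_\varepsilon$ are comparable there, with absolute constants, and it suffices to prove \eqref{e:trunc} for $W_\varepsilon^{-1}$. If $\varepsilon>\varepsilon_0$, then $W_\varepsilon$ lies between two fixed positive constants and there is nothing to prove. So let $\varepsilon\le\varepsilon_0$.

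{\bf 1.} On $I$ we have $|i\omega-a|\le\varepsilon$. The Cauchy--Schwarz inequality, applied to the boundary values in \eqref{e:scalar}, gives
\begin{equation}\label{e:local}
\int_I\frac{|\xi_0+\Pi_+(m\theta)|^2}{W_\varepsilon}\,d\omega\le4\pi c_0\big(|\xi_0|^2+\|\theta\|^2\big)\,.
\end{equation}
The choice $\xi_0=1$, $\theta=0$ is the first bound in \eqref{e:trunc}.

{\bf 2.} For $\phi\in L^2$ we have $\Pi_+(m\phi)=m\Pi_+\phi+\Pi_+(m\Pi_-\phi)$. Using \eqref{e:local} with $\xi_0=0$, together with $|m|^2,\varepsilon^2\le W_\varepsilon$, we obtain
\[
\int_I\frac{|\Pi_+(m\phi)|^2+|\Pi_+(\varepsilon\phi)|^2}{W_\varepsilon}\,d\omega\le c\|\phi\|^2 .
\]
Every $f\in L^2$ can be written as $f=m\,(\bar mf/W_\varepsilon)+\varepsilon\,(\varepsilon f/W_\varepsilon)$. Consequently
\begin{equation}\label{e:oneweight}
\int_I\frac{|\Pi_+f|^2}{W_\varepsilon}\,d\omega\le c\int_\RR\frac{|f|^2}{W_\varepsilon}\,d\omega\,.
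\end{equation}

{\bf 3.} We now use the usual testing argument \cite{HMW}. Let $J_1,J_2$ be the halves of $J\subset I$, and let $f=W_\varepsilon1_{J_1}$. For a.e.\ $\omega\in J_2$,
\[
|\Pi_+f(i\omega)|=\frac1{2\pi}\int_{J_1}\frac{W_\varepsilon(it)}{|\omega-t|}\,dt\ge\frac1{4\pi}\av{W_\varepsilon}_{J_1}\,.
\]
Put $a_{jl}=\av{W_\varepsilon}_{J_j}\av{W_\varepsilon^{-1}}_{J_l}$. Then \eqref{e:oneweight} gives $a_{12}\le c$, and likewise $a_{21}\le c$. Since $a_{11}a_{22}=a_{12}a_{21}$ and $a_{11},a_{22}\ge1$, all four numbers are bounded. Their mean is $\av{W_\varepsilon}_J\av{W_\varepsilon^{-1}}_J$.

This proves \eqref{e:trunc}, and with it (a)$\Rightarrow$(c).\qed

\section{Proof of statements S1 and S2: sufficiency of the criterion}\label{s:suf}
We assume (c) throughout this section. For vector-valued functions on $i\RR$ set
\[
\|f\|_*^2=\int_\RR\frac{\|f(i\omega)\|^2}{W(i\omega)}\,d\omega\,.
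\]
Since $W$ is bounded, $\|f\|\le c\|f\|_*$.

\subsection{Two properties of the weight}

\begin{lemma}\label{l:weight}
{\rm(i)} $\av{W}_z\le cW(z)$ on $\CC_+$.

{\rm(ii)} $\sup_{|I|=1}\av{W^{-1}}_I<\infty$. Hence $\|f\|_*\le c\|f\|_{H^1}$, where $H^1$ is the Sobolev space in the variable $\omega$.
\end{lemma}

\begin{proof}
Let $z=x+iy$. We have $\rho(i\omega)^2\le2\rho(z)^2+2\min\{1,|i\omega-z|^2\}$. The Poisson average at $z$ of the last minimum is at most $\min\{1,4x/\pi\}$. Thus (i) follows from \eqref{H}.

On the interval $|\omega-y|<x$, which has harmonic measure $1/2$, we have $\rho(z)^2\le2\rho(i\omega)^2+4x^2$. Also $|m(z)|^2\le\av{|m|^2}_z$. For $x\le1$, condition \eqref{H} therefore gives
\[
x/c\le W(z)\le4\av{W}_z+4x^2 .
\]
Fixing $x$ small, we obtain $\inf_y\av{W}_{x+iy}>0$. Since $W$ is bounded, the tails of the Poisson integral are uniformly small. So there is $\ell\ge1$ with $\inf_{|I|=\ell}\av{W}_I>0$, and \eqref{M} gives the first part of (ii). The second follows by summing the estimates $\sup_{[n,n+1]}\|f\|^2\le2\|f\|^2_{H^1(n,n+1)}$.
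\end{proof}

\subsection{An analytic right inverse}
We use the following result of Treil and Wick \cite[Theorem 0.2]{TW}. It is stated there for the disc, and both the hypotheses and the conclusion are conformally invariant.

\begin{theorem}[Treil--Wick]\label{t:TW}
Let $N$ be a $C^2$ function on $\CC_+$ whose values are orthogonal projections in a separable Hilbert space, with $N\,\partial N=0$. Suppose that a bounded non-negative subharmonic function $\varphi$ satisfies $\partial\bar\partial\varphi\ge\|\partial N\|^2$. Then there is a bounded analytic operator function $\widetilde N$ such that $\widetilde N(z)$ is a projection onto the range of $N(z)$ for every $z$.
\end{theorem}

Set
\[
D(z)=(z-A)R(z)=I-\gamma R(z)\,,\qquad F(z)=\big[\,D(z),\ m(z)I\,\big]\in\cL(H\times H,H)\,.
\]

\begin{proposition}\label{p:inverse}
There is an analytic function $G\colon\CC_+\to\cL(H,H\times H)$ such that $F(z)G(z)=I$ and $\|G(z)\|^2\le c/W(z)$.
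\end{proposition}

\begin{proof}
{\bf 1.} Given $y\in H$, let $y_1=R(z)^*y$. Then $D^*y=(\bar z-A^*)y_1$ and $y=D^*y+\gamma y_1$. Hence $\rho\|y\|\le(1+\gamma)\|D^*y\|$, and $FF^*\ge(1+\gamma)^{-2}W$. By \eqref{H}, $W>0$ on $\CC_+$. So $F^\dagger=F^*(FF^*)^{-1}$ is a smooth right inverse of $F$, with $\|F^\dagger\|^2\le c/W$.

The orthogonal projection onto $\ker F$ is $N=I-F^\dagger F$. Since $\partial F^*=0$, differentiation gives $\partial N=-F^\dagger F'N$. As $NF^\dagger=0$, it follows that $N\,\partial N=0$.

Put $x=\re z$ and $\mu(z)=\av{|m|^2}_z$. From $D'=\gamma R^2$, \eqref{e:R} and \eqref{H} we get
\begin{equation}\label{e:curv}
\|\partial N\|^2\le c\,\frac{\|D'\|^2+|m'|^2}{W}\le c\,\Big(\frac1{x(1+x)^2}+\frac{|m'|^2}{\mu}\Big)\,.
\end{equation}
If $m\equiv0$, the terms containing $\mu$ are omitted here and below.

{\bf 2.} The functions
\[
\varphi_1=1-x\log(1+1/x)\,,\qquad\varphi_2=|m|^2/\mu
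\]
take values in $[0,1]$. Since $\mu$ is harmonic,
\[
\partial\bar\partial\varphi_1=\frac1{4x(1+x)^2}\,,\qquad
\partial\bar\partial\varphi_2=\frac{|m'|^2}{2\mu}+\frac1{2\mu}\Big|m'-\frac{2m\,\partial\mu}{\mu}\Big|^2 .
\]
By \eqref{e:curv}, Theorem~\ref{t:TW} applies with $\varphi$ a multiple of $\varphi_1+\varphi_2$.

{\bf 3.} We conclude as in Nikolski's lemma \cite[Lemma 0.1]{TW}. Set $G=(I-\widetilde N)F^\dagger$. Then $FG=I$, and $G$ has the required bound. Near any point $z_0$, the function $G_0(z)=F(z_0)^*[F(z)F(z_0)^*]^{-1}$ is an analytic right inverse of $F$. The range of $G_0-F^\dagger$ lies in $\ker F$, which is annihilated by $I-\widetilde N$. Hence $G=(I-\widetilde N)G_0$ near $z_0$, and $G$ is analytic.
\end{proof}

\subsection{Construction of a control}
{\bf 1.} By Lemma~\ref{l:weight}(ii), $\log W$ is Poisson integrable. Let $\Phi$ be the outer function with $|\Phi|^2=W$ a.e.\ on $i\RR$. Jensen's inequality and Lemma~\ref{l:weight}(i) give $|\Phi(z)|^2\le\av{W}_z\le cW(z)$. Thus $\Phi G$ is bounded on $\CC_+$.

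If $f\in\cH^2(H)$ and $\|f\|_*<\infty$, then $f/\Phi\in\cH^2(H)$, by Smirnov's theorem applied to each coordinate. Therefore
\begin{equation}\label{e:G}
Gf=(\Phi G)(f/\Phi)\in\cH^2(H\times H)\,,\qquad\|Gf\|\le c\|f\|_*\,.
\end{equation}

{\bf 2.} The Hunt--Muckenhoupt--Wheeden theorem \cite{HMW} states that, under \eqref{M}, the projection $\Pi_+$ is bounded in the norm $\|\cdot\|_*$. This extends to Hilbert space valued functions by expansion in an orthonormal basis. Since $|m|^2\le W$,
\begin{equation}\label{e:g}
\|g_\eta\|_*\le c\|m\hat\eta\|_*\le c\|\eta\|\,.
\end{equation}
The function $R(\cdot)w_0$ is the transform of $e^{-\gamma t}e^{tA}w_0$, so its $H^1$ norm is at most $c\|w_0\|$. By \eqref{e:R} and Lemma~\ref{l:weight}(ii),
\[
f_0:=R\,(w_0+Bg_\eta)\in\cH^2(H)\,,\qquad\|f_0\|_*\le c\big(\|w_0\|+\|g_\eta\|_*\big)\,.
\]

{\bf 3.} Let $(f_1,f_2)=\gamma Gf_0$, so that $Df_1+mf_2=\gamma f_0$. Define
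\[
\hat u=\Psi f_2\,,\qquad\hat w=f_0+Rf_1+m\Theta f_2\,.
\]
Both functions are in $\cH^2$, by \eqref{e:G}. Using \eqref{e:bezout},
\[
(z-A)\hat w=(w_0+Bg_\eta-\gamma f_0)+Df_1+mf_2+mB\Psi f_2=w_0+Bg_\eta+mB\hat u\,.
\]
This is \eqref{e:freq}, and
\begin{equation}\label{e:cost}
J_\infty(u,X_0)\le c\big(\|w_0\|^2+\|g_\eta\|_*^2\big)\,.
\end{equation}
In view of \eqref{e:g}, (a) holds. Statement S1 is proved.

\subsection{Fading memory}
We have $g_{\tau_t\eta}=\Pi_+(e^{i\omega t}m\hat\eta)$. The maps $f\mapsto\Pi_+(e^{i\omega t}f)$ are uniformly bounded in the norm $\|\cdot\|_*$. For large $t$ they annihilate the transform of any given compactly supported $L^2$ function. Such transforms are dense in $H^1$, and hence in $L^2(W^{-1}d\omega;U)$ by Lemma~\ref{l:weight}(ii). Thus $\|g_{\tau_t\eta}\|_*\to0$, and \eqref{e:cost} shows that $P$ has fading memory. This completes S2.\qed

\section{Proof of statements S3--S5: the algebraic Riccati equation}\label{s:ARE}
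We now assume \eqref{e:distributed}. If $X_0\in\cV$ and $u\in C^1$ satisfies $u(0)=\eta(0)$, then the forcing term in \eqref{e:system} is of class $C^1$. In that case $X(t)\in\cV$, $X'=\cG X$ and $\eta_t(0)=u(t)$.

For $b\in U$ and $0<h\le1$, let $Z_hb\in\cV$ be the state with first component $0$ and history $(1+p/h)_+\,b$. Then $\|Z_h\|\le\sqrt h$ and
\begin{equation}\label{e:Z}
\cG Z_hb=\big(Bb,\ h^{-1}1_{(-h,0)}b\big)+O(\sqrt h\,\|b\|)\quad\text{in }Y\,.
\end{equation}
Polarizing \eqref{e:ARE} on the pair $X,Z_hb$ and letting $h\to0$, we find
\begin{equation}\label{e:gain}
(KX,b)=\lim_{h\to0}\big(QX,(Bb,\ h^{-1}1_{(-h,0)}b)\big)\,,\qquad X\in\cV\,.
\end{equation}
Thus $K$ is determined by $Q$, and is $\cB^*Q$ for the control operator $\cB b=(Bb,\delta_0b)$.

\begin{lemma}\label{l:loop}
Let $K\in\cL(Y,U)$. For each $X_0\in Y$, exactly one trajectory satisfies $u=-KX$. If $X_0$ belongs to $\cV_K=\{X\in\cV:\ \eta(0)+KX=0\}$, this trajectory is of class $C^1$ and $X'(0)=\cG X_0$.
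\end{lemma}

\begin{proof}
We have $\|X(t)\|\le c(\|X_0\|+\|u\|_{L^2(0,t)})$ for $t\le1$. The contraction principle then gives existence and uniqueness, and the trajectories define a $C_0$-semigroup. Call its generator $A_K$.

Let $X_0\in\cD(A_K)$, so that $\|\eta_h-\eta\|=O(h)$. On $(-\infty,-h)$ this implies $\eta\in H^1$. On $(-h,0)$ it implies $\eta(0)=u(0)$, because $u$ is continuous. The forcing term is continuous, so the existence of $w'(0)$ implies $w_0\in\cD(A)$. Thus $\cG|_{\cV_K}$ extends $A_K$.

If $X\in\cV_K$ and $\cG X=\lambda X$, then $e^{\lambda t}X$ is a closed-loop trajectory. For large $\lambda$ this forces $X=0$. Since $\lambda-A_K$ is onto, the two operators coincide.
\end{proof}

\noindent{\em Proof of statements S3--S5.} In steps 1--3 we assume (a).

{\bf 1. The feedback.} For $b\in U$, use Lemma~\ref{l:bezout} to define $u^b=v_{Bb}$ and $w^b=w_{Bb}+k*w_{Bb}$. Since $m$ is bounded and $k\in L^2$,
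\[
\|u^b\|_{L^2}+\|w^b\|_{L^2}+\|w^b\|_{L^\infty}\le c\|b\|\,.
\]
By \eqref{e:bezout}, $(z-A)\hat w^b=mB(b+\hat u^b)$. Hence, for scalar $\phi\in L^1\cap L^2(0,\infty)$,
\begin{equation}\label{e:impulse}
w=\phi*w^b\,,\qquad u=\phi b+\phi*u^b
\end{equation}
is a trajectory of finite cost issuing from $0$. Define $K\in\cL(Y,U)$ by
\[
(KX_0,b)=\int_0^\infty\big[(Cw^\circ,Cw^b)+(u^\circ,u^b)\big]\,dt\,.
\]
The optimal pair is orthogonal to \eqref{e:impulse} in the scalar product of the cost, and its tails are optimal. By Fubini's theorem,
\[
\int_0^\infty\overline{\phi(t)}\,\big(u^\circ(t)+KX^\circ(t),b\big)\,dt=0\,.
\]
So $u^\circ=-KX^\circ$. By Lemma~\ref{l:loop}, this relation characterizes $u^\circ$.

{\bf 2. A bound on impulses.} Take $\phi=h^{-1}1_{(0,h)}$ in \eqref{e:impulse}. The cost incurred after time $h$ is at most $c\|b\|^2$. The state at time $h$ differs from $(0,h^{-1}1_{(-h,0)}b)$ by at most $c\|b\|$ in $Y$. With \eqref{e:Z}, this gives
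\begin{equation}\label{e:imp-bound}
\|P^{1/2}\cG Z_hb\|\le c\|b\|\,,\qquad0<h\le1\,.
\end{equation}

{\bf 3. Existence.} Let $q(X)$ be the left side of \eqref{e:ARE} with $Q=P$. Differentiating \eqref{e:bellman} at $t=0$, with $u\equiv\eta(0)$, gives $q\ge0$ on $\cV$. Differentiating the equality along the optimal trajectory gives $q=0$ on $\cV_K$, by Lemma~\ref{l:loop}. So $\sqrt q$ is a seminorm which vanishes on $\cV_K$.

Let $X\in\cV$ and $b=\eta(0)+KX$. For small $h$ put $b_h=(I+KZ_h)^{-1}b$. Then $b_h\to b$ and $X-Z_hb_h\in\cV_K$. Therefore
\[
q(X)=q(Z_hb_h)=\|b_h\|^2+2\re\big(P^{1/2}Z_hb_h,P^{1/2}\cG Z_hb_h\big)\,.
\]
By \eqref{e:imp-bound}, the last term is $O(\sqrt h)$. Hence $q(X)=\|b\|^2$. So $P$ solves \eqref{e:ARE} with $K=\cB^*P$, and S4 follows from step 1.

{\bf 4. The converse, and minimality.} Let $Q\ge0$ be any solution of \eqref{e:ARE}. Integration along smooth trajectories, followed by a density argument, gives
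\begin{equation}\label{e:fund}
J_t(u,X_0)+(QX(t),X(t))=(QX_0,X_0)+\int_0^t\|u+\cB^*QX\|^2\,ds
\end{equation}
for all $X_0$ and $u$. The feedback $u=-\cB^*QX$ thus has cost at most $(QX_0,X_0)$. Hence (a) holds and $P\le Q$, which completes S3.

{\bf 5. Uniqueness.} Suppose also that $Q$ has fading memory. Along the optimal trajectory $w^\circ(t)\to0$, and for $t>s$
\[
\|\eta_t-\tau_{t-s}\eta_s\|\le\|u^\circ\|_{L^2(s,\infty)}\,.
\]
Letting first $t\to\infty$ and then $s\to\infty$, we obtain $Q^{1/2}X^\circ(t)\to0$. Now \eqref{e:fund} with $u=u^\circ$ gives $P\ge Q$. This proves S5.\qed

\begin{remark}
Fading memory cannot be omitted in S5. Let $H=U=\CC$, $A=-1$ and $C=0$, so that $P=0$. Put $y(p)=\int_{-\infty}^pe^{s-p}\eta(s)\,ds$. Then
\[
(QX,X)=\int_{-\infty}^0\big(|\eta+y|^2-|\eta|^2\big)\,dp=|y(0)|^2+3\|y\|^2
\]
defines a second non-negative solution of \eqref{e:ARE}, with $KX=y(0)$.
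\end{remark}

\section{Consequences of the criterion}\label{s:examples}
The Assumptions~\ref{a:basic} remain in force. We shall use the elementary estimate
\begin{equation}\label{e:power}
\av{|\cdot-\zeta|^\beta}_z\le|z-\zeta|^\beta+c_\beta(\re z)^\beta\le c|z-\zeta|^\beta\,,\qquad\zeta\in i\RR\,,\ 0<\beta<1\,.
\end{equation}

\subsection{Isolated zeros: the threshold $1/2$}

\begin{corollary}\label{c:zeros}
Let $m=1+\hat k$, with $k\in L^1(0,\infty)$, have finitely many zeros $z_j$ in $\overline{\CC_+}$. Suppose that $|m(z)|\asymp|z-z_j|^{\alpha_j}$ near each imaginary zero. The following are equivalent:
\begin{enumerate}
\item[(i)] every state has a finite cost;
\item[(ii)] every state $(w_0,0)$ has a finite cost;
\item[(iii)] $(A,B)$ is optimizable, and every $z_j$ for which $z_j-A$ is not onto is imaginary and has $\alpha_j<1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (i) implies (ii). Assume (ii). We saw in Section~\ref{s:nec} that $(A,B)$ is optimizable. Let $m(a)=\rho(a)=0$, and use \eqref{e:scalar} with $\xi_0=1$, $\theta=0$ and $\varepsilon\to0$. If $\re a>0$, evaluation at $a$ gives a contradiction. If $\re a=0$, we obtain
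\[
\int_\RR\frac{d\omega}{|i\omega-a|^2+|m(i\omega)|^2}\le2\pi c_0\,,
\]
so the order of the zero is less than $1/2$.

Assume (iii). Then $W$ is comparable on $\overline{\CC_+}$ to the minimum of $1$ and the functions $|z-z_j|^{2\alpha_j}$, taken over the zeros with $\rho(z_j)=0$. These exponents are less than $1$. So \eqref{H} follows from \eqref{e:power}. Condition \eqref{M} holds because a finite minimum of $A_2$ weights is an $A_2$ weight. Now apply S1.
\end{proof}

\begin{example}
Let $A$ be the Neumann Laplacian on a bounded smooth connected domain, $B$ the multiplication by the indicator function of a nonempty open subset, and $C=I$. The pair $(A,B)$ is stabilizable. For $0<\alpha<1$ let
\[
m(z)=\Big(\frac z{z+1}\Big)^\alpha=1-\sum_{n\ge1}\frac{c_n}{(z+1)^n}\,,\qquad c_n>0\,,\quad\sum_{n\ge1}c_n=1\,.
\]
Then $k\in L^1\cap L^\infty$ and $\int k=-1$: the memory eventually withdraws all the heat that has been supplied. Nevertheless, (a) and the Riccati synthesis hold for $\alpha<1/2$. They fail for $\alpha\ge1/2$.

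For every $\alpha$, if $\int w_0\neq0$, no trajectory issuing from $(w_0,0)$ has both $w$ and $u$ integrable in time. To see this, pair \eqref{e:freq} with the constant function $1$ and let $z\to0$. In particular, exponential stabilization is impossible.
\end{example}

\subsection{Short memory}

\begin{corollary}
If $m$ is Lipschitz on $\CC_+$, then {\rm(a)} holds if and only if $(A,B)$ is optimizable and $\inf_{\CC_+}W>0$.
\end{corollary}

\begin{proof}
The function $\sqrt W$ is Lipschitz. If \eqref{H} holds, then for $0<t\le1$ we have $t\le cW(z+t)\le c'(W(z)+t^2)$. Fixing $t$ small gives $\inf W>0$. Conversely, $\inf W>0$ implies \eqref{H} and \eqref{M}.
\end{proof}

For instance, consider the wave equation in a bounded smooth domain, in $L^2\times H^{-1}$, with $C=I$ and Dirichlet datum $u(t)+u(t-\tau)$ on the whole boundary. The memoryless pair is admissible and exactly controllable \cite{TuW}. The generator is skew-adjoint, with eigenvalues $\pm i\omega_j$, and $m=1+e^{-\tau z}$. Hence (a) holds exactly when $\inf_j|\cos(\tau\omega_j/2)|>0$.

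\subsection{The role of the Muckenhoupt condition}

\begin{corollary}
Let $m=1+\hat k$ with $k\in L^1(0,\infty)$. Then {\rm(a)} holds for every triple $(A,B,C)$ with $(A,B)$ optimizable if and only if $m$ is outer and $|m(i\omega)|^2$ is an $A_2$ weight.
\end{corollary}

\begin{proof}
Choose a closed half-disc $S\subset\overline{\CC_+}$, centred at $0$, outside which $|m|\ge1/2$. For necessity, let $A$ be the multiplication by $z$ on $L^2(S)$, and $B=C=I$. Then $\rho=0$ on $S$, so $W\asymp|m|^2$. Condition \eqref{M} gives the $A_2$ property. Condition \eqref{H} and Jensen's inequality show that the inner factor of $m$ is bounded below, hence constant.

For sufficiency, solve \eqref{e:freq} by $\hat w=\Theta w_0$ and $\hat u=(\Psi w_0-g_\eta)/m$. On $i\RR$, the function $\Psi w_0$ is bounded and square integrable, while $1/m$ is locally square integrable and bounded at infinity. Moreover $g_\eta/m\in L^2$ by \cite{HMW}. Since $m$ is outer, $\hat u\in\cH^2$.
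\end{proof}

\begin{proposition}
Neither of \eqref{H}, \eqref{M} implies the other, even under \eqref{e:distributed} with $k$ real and $B=C=I$.
\end{proposition}

\begin{proof}
For $A=1$ on $\CC$ and $m=(z-1)/(z+1)$, we have $W\ge1$ on $i\RR$ and $W(1)=0$. So \eqref{M} holds and \eqref{H} fails.

For the opposite case, let $E\subset[-\frac12,\frac12]$ be the centred ternary Cantor set, $\nu$ its natural measure, and $d=\log2/\log3$. Thus $\nu([t-r,t+r])\asymp r^d$ for $t\in E$ and $r\le1$. Fix $s\in(d,1)$ and set
\[
f(z)=\int_E(z-it)^{-s}\,d\nu(t)\,,\qquad m=(1+f)^{-1/(4(s-d))}\,.
\]
Let $\delta(z)=\min\{1,\dist(z,iE)\}$. The integrand lies in the sector $|\arg|\le s\pi/2$, so there is no cancellation. Summation over dyadic annuli gives $|1+f|\asymp\delta^{d-s}$, and hence $|m|^2\asymp\delta^{1/2}$. Since $m$ is bounded and $m-1=O(|z|^{-s})$ with $s>1/2$, we have $m=1+\hat k$ with $k\in L^2$. By symmetry $k$ is real.

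Let $A=d/dx$ on $L^2(\RR)$. Then $\rho(z)=\min\{1,\re z\}\le\delta(z)$, so $W\asymp\delta^{1/2}$. Condition \eqref{H} follows from \eqref{e:power}, with $\zeta$ a point of $iE$ nearest to $z$. But
\[
\int_{-1/2}^{1/2}W^{-1}\,d\omega\asymp\sum_n2^n3^{-n/2}=\infty\,,
\]
so \eqref{M} fails.
\end{proof}

\appendix
\section*{Appendix. Proof of Lemma~\ref{l:stop}: removing the truncation}
We use the reverse H\"older inequality of Coifman and Fefferman \cite{CF}. If $\av{\sigma}_J\av{\sigma^{-1}}_J\le\kappa$ for all intervals $J\subset I$, then
\[
\av{\sigma^{1+r}}_I\le c\,\av{\sigma}_I^{1+r}\,,
\]
where $r,c>0$ depend only on $\kappa$. This local form follows from the global one by even periodic extension.

Below, $I$ has length $h\le1/(2\kappa)$ and $\alpha=\av{W}_I$.

{\bf 1.} By \eqref{e:trunc} and the Cauchy--Schwarz inequality, $1\le(\kappa/h)(\alpha+h^2)$. Hence
\[
\alpha\ge\frac h{2\kappa}\ge h^2 .
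\]
The second bound in \eqref{e:trunc} gives $\av{\sigma_I}_I\le\kappa/\alpha$. If $J$ is a half of $I$, the last display applied to $J$ gives $h^2=4|J|^2\le4\av{W}_J$. Therefore
\[
1\le\av{\sigma_I}_J\big(\av{W}_J+h^2\big)\le\frac{10\kappa}\alpha\,\av{W}_J\,.
\]
So halving an interval reduces the average of $W$ by a factor of at most $10\kappa$.

{\bf 2.} Let $0<\delta<1$ and $h\le h_0:=\delta/(2\kappa)$. By step 1, $h^2\le\delta\alpha$. Thus $\sigma_I>1/(3\delta\alpha)$ wherever $W<2\delta\alpha$. The reverse H\"older and Chebyshev inequalities give
\[
\big|\{\omega\in I:\ W<2\delta\alpha\}\big|\le c_1\delta^{1+r}h\,,
\]
with $c_1$ depending only on $\kappa$.

Let $J_n$ be the maximal dyadic subintervals of $I$ with $\av{W}_{J_n}<\delta\alpha$. On at least half of each $J_n$ we have $W<2\delta\alpha$. Together with maximality and step 1, this gives
\[
\sum_n|J_n|\le2c_1\delta^{1+r}h\,,\qquad\av{W}_{J_n}\ge\frac{\delta\alpha}{10\kappa}\,.
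\]
Outside the $J_n$ we have $W\ge\delta\alpha$ a.e.\ in $I$.

{\bf 3.} For $\tau>0$, the number
\[
S_\tau=\sup_{|I|\le h_0}\av{W}_I\,\av{(W+\tau)^{-1}}_I
\]
is finite. By step 2,
\[
\int_I\frac{d\omega}{W+\tau}\le\frac h{\delta\alpha}+\sum_n\frac{10\kappa S_\tau}{\delta\alpha}\,|J_n|\le\frac h\alpha\Big(\frac1\delta+20\kappa c_1\delta^rS_\tau\Big)\,.
\]
Choose $\delta$ with $20\kappa c_1\delta^r\le1/2$. Then $S_\tau\le2/\delta$. Letting $\tau\to0$, we obtain $W>0$ a.e.\ and the bound in \eqref{M} for $|I|\le h_0$.

{\bf 4.} For $|I|=h_0$, steps 1 and 3 give $\av{W^{-1}}_I\le4\kappa/(\delta h_0)$. By covering, twice this bound holds on all longer intervals. Since $W$ is bounded, \eqref{M} follows.\qed

\end{document}
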